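# Continuous-Time Reinforcement Learning without Discretization Bias: Optimal Measurement and Rollout Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous-time reinforcement learning (CTRL), the drift of a system is usually estimated from a finite difference of two state measurements. If the sensor needs time $\Delta$ between measurements, this leaves a bias that more data cannot reduce. We show that the bias can be removed under general function approximation, and we determine the cost of removing it. Suppose the model classes have distributional Eluder dimension $d$ and log-covering number $B$, the dynamics have smoothness order $s$, and $D\asymp d/\varepsilon^2$. For every $\Delta$ below a constant, an $\varepsilon$-optimal policy can be learned with

$$O\big(BD^{1+1/s}(1+\Delta D^{1/s})\big)\ \text{measurements}\qquad\text{and}\qquad O\big(BD(1+\Delta D^{1/s})^2\big)\ \text{rollouts},$$

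while deploying only $d+1$ policies. No derivative oracle, ellipticity or mixing condition is needed. Both bounds are minimax optimal up to constants, jointly in $B$, $d$, $\varepsilon$ and $\Delta$, once $B\gtrsim\log D$. For Lipschitz dynamics, the optimal number of measurements is thus of order $\varepsilon^{-4}$ with an arbitrarily fast sensor and $\varepsilon^{-6}$ with a fixed one. Under isotropic noise, the rate $\varepsilon^{-6}$ holds however slow the sensor is.

## 1 Introduction

A CTRL agent controls a system that evolves continuously, but it learns from finitely many measurements. Zhao et al. (2025a) gave the first sample complexity bound for this problem with general function approximation. Their algorithm PURE finds an $\varepsilon$-optimal policy with $\tilde O(\varepsilon^{-2})$ measurements when the drift and reward classes have bounded distributional Eluder dimension.

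In that analysis, each measurement contains an unbiased Gaussian reading of the drift. A physical sensor reports states, and the reading stands in for the quotient $(x(t+\Delta)-x(t))/\Delta$. The authors list two resulting limitations: the bias of this approximation is not quantified, and the pair of measurements may be unavailable. Work that does quantify the bias obtains an error term polynomial in $\Delta$, which persists with unlimited data (Zhu, 2024; Mou, 2026; Yao et al., 2026). This suggests a first question:

> *Can a sensor of fixed speed learn an arbitrarily good policy, assuming only that the drift and reward classes have low complexity?*

Zhao et al. (2025a) also ask how far rollouts can be saved by measuring each one several times. Their answer involves an independency coefficient of the sampler, and it comes without a lower bound. This leads to a second question:

> *How many state measurements and how many rollouts does CTRL need, and can both be minimized at once?*

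We answer both questions. Our contributions are as follows.

1. We propose VERNIER, an optimistic algorithm that measures pairs of states at lags $\tau,\tau+\delta,\dots,\tau+k\delta$, all at least $\Delta$. Comparing these lags resolves the dynamics at the time scale $\delta$, which can be far below $\Delta$. For $\Delta$ below a constant, this gives the bounds in the abstract, even with degenerate or state-dependent noise (Theorem 4.4).

2. For isotropic noise we remove the restriction on $\Delta$ (Theorem 5.1). The main step is a dimension-free lower bound on how much a diffusion remembers about its starting point.

3. We prove matching lower bounds for all learners, including those that choose measurement times adaptively (Theorem 5.2). A single schedule therefore minimizes measurements and rollouts together.

For Lipschitz dynamics and fixed $d$ and $B$, the results read as follows.

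| Observations | Measurements | Rollouts |
|---|---|---|
| Idealized drift readings (Zhao et al., 2025a) | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-2})$ |
| States, $\Delta\le\varepsilon^2$ | $\Theta(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-2})$ |
| States, $\varepsilon^2\le\Delta\le\Delta_0$ | $\Theta(\Delta\varepsilon^{-6})$ | $\Theta(\Delta^2\varepsilon^{-6})$ |
| States, any fixed $\Delta>0$, isotropic noise | $\Theta(\varepsilon^{-6})$ | $\Theta(\varepsilon^{-6})$ |

## 2 Related Works

**Continuous-Time Reinforcement Learning.** Treven et al. (2023) and Zhao et al. (2025a) analyze optimistic exploration from derivative readings. The closest result that uses only states is CT-MLE (Zhao et al., 2025b). It has no discretization term, but it assumes a bound on the Eluder dimension of the Hellinger distances between *transition kernels*. We assume a bound only for the drift class, and passing from transitions back to drifts is the main difficulty.

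Higher-order schemes reduce the bias to a higher power of $\Delta$ (Zhu, 2024; Mou and Zhu, 2024). The guarantees of Mou (2026) and Yao et al. (2026) also contain a discretization term, while Blanchet et al. (2026) compete with the optimum of an Euler model. Zhang et al. (2023) study the tradeoff between time resolution and the number of trajectories in value estimation. When $\Delta\le D^{-1/s}$, our upper bound is what a bias–variance calculation for finite differences suggests. To our knowledge, the rates for larger $\Delta$ and the matching lower bounds are new.

**Low-Frequency Observations.** Equidistant sampling can leave a continuous-time model unidentified (Phillips, 1973). Irregular or multiple lags are a classical remedy (Shapiro and Silverman, 1960; Duffie and Glynn, 2004; Yue et al., 2016), and our schedule follows this tradition. Gobet et al. (2004) and Nickl (2024) estimate reversible diffusions at a fixed lag by spectral methods. Exploration requires a different estimate, which holds under the occupancy measure of an arbitrary policy without stationarity or a lower bound on densities.

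**Techniques.** We use batched elimination as in Jiang et al. (2017) and Jin et al. (2021). The confidence sets follow Russo and Van Roy (2013) and Zhang (2006). Lemma C.1 adapts the log-convexity method for backward uniqueness (Agmon and Nirenberg, 1967; Bardos and Tartar, 1973), with a Gaussian weight as in Poon (1996). Lemma D.1 uses the $\chi^2$ method for mixtures (Ingster and Suslina, 2003).

## 3 Preliminaries

**Diffusion SDE.** A policy $\pi\in\Pi$ maps $\mathbb R^n$ to a control set $\mathcal U$. We write $f^\pi(x)=f(x,\pi(x))$, and likewise for other functions. Under $\pi$ and an initial distribution $q\in\mathcal Q$, the state follows

$$dx(t)=f^{*\pi}(x(t))\,dt+g^\pi(x(t))\,dw(t),\qquad x(0)\sim q .$$

The drift $f^*\in\mathcal F$ and the reward $b^*\in\mathcal R$ are unknown. The matrix-valued coefficient $g$ is known. For a horizon $T\ge1$, let

$$R(\pi,q,f,b)=\mathbb E\int_0^T b^\pi(x(t))\,dt,$$

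with the expectation taken under drift $f$. A pair $(\pi,q)$ is *$\varepsilon$-optimal* if $R(\pi,q,f^*,b^*)$ is within $\varepsilon$ of its supremum $R^*$ over $\Pi\times\mathcal Q$.

**Measurement Model.** The sensor has a *dead time* $\Delta\ge0$. In each rollout the learner selects $(\pi,q)$. It then selects, possibly adaptively, times

$$0\le t_1<t_2<\dots\le T+\Delta+1,\qquad t_{i+1}-t_i\ge\Delta .$$

The measurement at $t_i$ returns $x(t_i)$ and $b^{*\pi}(x(t_i))$, the latter with independent $\mathcal N(0,1)$ noise. We write $K$ for the number of rollouts and $N$ for the total number of measurements.

*Remark 3.1.* As in Zhao et al. (2025a), the feedback law runs continuously, and only the recorded data are limited. A rollout may run past $T$, so that a pair of measurements begun near $T$ can be completed. The upper and lower bounds use the same window.

**Distributional Eluder Dimension** (Jin et al., 2021). Let $\mathcal H$ be a class of nonnegative functions and $\mathcal P$ a class of distributions. Then $\mathrm{DE}_1(\mathcal H,\mathcal P,\epsilon)$ is the largest $\ell$ for which there are $p_1,\dots,p_\ell\in\mathcal P$, $h_1,\dots,h_\ell\in\mathcal H$ and $\epsilon'\ge\epsilon$ such that

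$$\sum_{i<j}\mathbb E_{p_i}h_j\le\epsilon'<\mathbb E_{p_j}h_j\qquad\text{for all }j\le\ell .$$

## 4 Provable CTRL without Discretization Bias

**Assumption 4.1.** There are an integer $s\ge1$ and constants $L,G\ge1$ such that, for all $\pi\in\Pi$, $f\in\mathcal F$ and $b\in\mathcal R$:

- $|f^\pi|\le1$, $\|g^\pi\|_F\le G$, $0\le b^\pi\le1$, and $b^\pi$ is $L$-Lipschitz;
- the derivatives of $f^\pi$ and $g^\pi$ of orders $0,\dots,s-1$ exist and are $L$-Lipschitz.

Derivatives carry the operator norm, and values of $g$ carry the Frobenius norm. For $s=1$ this is the bounded Lipschitz setting of Zhao et al. (2025a).

**Definition 4.2.** Let $p_{\pi,q}$ be the law of $(x(t),\pi(x(t)))$ under the true drift, with $t\sim\mathrm{Unif}[0,T]$. Let $\mathcal P$ be the set of these laws, and let $\|\cdot\|_p$ be the $L^2(p)$ norm. The learner is given $\Lambda\ge1$ such that, for all $\pi,q,f,b$ and $p=p_{\pi,q}$,

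$$|R(\pi,q,f,b)-R(\pi,q,f^*,b^*)|\le\Lambda\big(\|f-f^*\|_p+\|b-b^*\|_p\big).\tag{1}$$

For $\varepsilon\in(0,1)$, put $\eta=\varepsilon/(9\Lambda)$. The learner is also given an integer $d\ge1$ with

$$d\ge \mathrm{DE}_1\big(\{|f-f^*|^2\}_{f\in\mathcal F},\mathcal P,\eta^2\big)+\mathrm{DE}_1\big(\{(b-b^*)^2\}_{b\in\mathcal R},\mathcal P,\eta^2\big).$$

We set

$$D=d\Lambda^2/\varepsilon^2,\qquad \Gamma=1+\min(\Delta,1)\,D^{1/s}.$$

Condition (1) only names a constant, as the next proposition shows. Its two parts follow the arguments of Zhao et al. (2025a) and Kakade et al. (2020), respectively. The proof is in Appendix A.

**Proposition 4.3.** *Let $\lambda=L+L^2/2$. Under Assumption 4.1, (1) holds with $\Lambda=LT^2e^{\lambda T}$. If $gg^\top\succeq\sigma^2I$, it also holds with $\Lambda=\max(T,T^{3/2}/\sigma)$.*

We now describe the algorithm. Given a small constant $c_0$ and a large constant $C_0$, set

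$$k=\lceil s/2\rceil,\quad J=d+1,\quad \bar T=T+\tfrac12,\quad \delta=c_0D^{-1/s},\quad \tau=\max(\Delta,\delta),\quad \rho=\frac{\delta\eta}{\sqrt{2C_0J(1+\Delta)}} .$$

Let $\mathcal F_\rho\subseteq\mathcal F$ and $\mathcal R_\rho\subseteq\mathcal R$ be finite $\rho$-nets in the supremum norm. For a failure probability $\alpha\in(0,1)$ and $m$ pairs of measurements per rollout, set

$$B=\log\frac{6|\mathcal F_\rho||\mathcal R_\rho|}{\alpha},\qquad K_0=\Big\lceil \frac{C_0\tau B}{m\delta^2\eta^2}\Big\rceil .$$

A data point $(\pi,x,r,x',y)$ records a policy, a state $x$, the state $x'$ measured $r$ time units later, and the reward reading $y$ at $x$. Let $\mu_f^\pi(r,x)=\mathbb E[x(r)\mid x(0)=x]$ under drift $f$. The losses are sums over the data collected so far:

$$\mathcal L(f)=\sum|x'-\mu_f^\pi(r,x)|^2,\qquad \mathcal L(b)=\sum(y-b^\pi(x))^2.\tag{2}$$

> **Algorithm 1: VERNIER**
>
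> Initialize $\mathcal F_1=\mathcal F_\rho$ and $\mathcal R_1=\mathcal R_\rho$. For batch $j=1,\dots,J$:
>
> 1. Choose $(\pi_j,q_j,f_j,b_j)$ maximizing $R$ over $\Pi\times\mathcal Q\times\mathcal F_j\times\mathcal R_j$ to within $\Lambda\eta$.
> 2. Run $K_0$ rollouts of $(\pi_j,q_j)$. In each, draw independently $\xi\sim\mathrm{Unif}[0,1]$ and a lag $r\sim\mathrm{Unif}\{\tau,\tau+\delta,\dots,\tau+k\delta\}$. For $i=1,\dots,m$, measure at $t_i=(i-1+\xi)\bar T/m$ and at $t_i+r$.
> 3. Set $\mathcal F_{j+1}=\{f\in\mathcal F_\rho:\mathcal L(f)\le\min_{\mathcal F_\rho}\mathcal L+\beta\}$ and $\mathcal R_{j+1}=\{b\in\mathcal R_\rho:\mathcal L(b)\le\min_{\mathcal R_\rho}\mathcal L+10B\}$.
>
> Pick any $(\hat f,\hat b)\in\mathcal F_{J+1}\times\mathcal R_{J+1}$. Output the pair $(\pi_j,q_j)$ that maximizes $R(\pi_j,q_j,\hat f,\hat b)$.

**Theorem 4.4.** *Suppose Assumption 4.1 holds. There are $\Delta_0\in(0,1]$, depending only on $(s,L)$, and $c_0,C_0,C$, depending only on $(s,L,G)$, with the following property. Let $0\le\Delta\le\Delta_0$, let $1\le m\le m^*:=\lfloor1/((k+2)\tau)\rfloor$, and set $\beta=40G^2(k+1)\tau B$. Then Algorithm 1 respects the dead time, and:*

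- *with probability at least $1-\alpha$, its output is $\varepsilon$-optimal;*
- *it deploys at most $d+1$ policies and takes $N\le C\,B\,D^{1+1/s}\,\Gamma$ measurements;*
- *it uses $K=N/(2m)$ rollouts, and $K\le C\,B\,D\,\Gamma^2$ when $m=m^*$.*

The threshold $\Delta_0$ does not depend on $\varepsilon$, so there is no error floor. The number of rollouts falls in proportion to $1/m$ all the way to $m^*$, with no independency coefficient.

*Remark 4.5.* Measuring on the grid $\Delta\mathbb N$ does leave a floor. Take $g=0$, a state $(x,y)$ started at the origin, and controls $u=\pm1$. Consider the two drifts

$$f_\pm=\big(\pm c\,u\,\Delta^s\chi'(2y/\Delta),\ 1/2\big),$$

where $c$ is small and $\chi\ge0$ is smooth, nonzero and 1-periodic with $\chi(0)=0$. Under a constant control, $x(t)=\pm cu\Delta^{s+1}\chi(t/\Delta)$, which vanishes on the grid. If the reward has positive slope in $x$, every learner confined to the grid loses order $\Delta^{s+1}$ under one of the two drifts, whatever its sample size.

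### 4.1 Proof Sketch

The full proof is in Appendix B. Fix a policy, and let $P_t$ and $P^*_t$ be the Markov semigroups of $f$ and $f^*$.

1. **Two long lags give one short lag.** The semigroup property yields
$$(P^*_\delta-P_\delta)P_\tau=(P^*_{\tau+\delta}-P_{\tau+\delta})-P^*_\delta(P^*_\tau-P_\tau).\tag{3}$$
Both terms on the right are prediction errors at lags the sensor can measure. The factor $P^*_\delta$ only shifts time along the true trajectory, so no change of measure is needed.

2. **The short lag reveals the drift.** Applied to a function $\phi$, the left side of (3) is close to $\delta\langle f^*-f,\nabla P_\tau\phi\rangle$. For $\tau\le\Delta_0$, a linear $\phi$ makes this gradient close to any prescribed unit vector.

3. **The vernier inequality.** Extrapolating over $k$ offsets gives $\|f-f^*\|_p^2\lesssim\delta^{-2}\mathcal E(f)+\delta^s$, where $\mathcal E(f)$ is the mean squared prediction error. The bias is governed by $\delta$, which the learner chooses.

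4. **Elimination.** Least squares bounds the sum of $\mathcal E(f)$ over past batches by $O(\tau B/(mK_0))$. The Eluder dimension then allows at most $d$ batches with an inaccurate optimistic model.

## 5 Slow Sensors and Optimality

### 5.1 Arbitrary dead times

When $\Delta$ is large, the conditional mean may be insensitive to the starting point, and step 2 above fails. Under isotropic noise, the full transition law always remains sensitive. Let $p_f^\pi(r,x,\cdot)$ be the transition density, and replace the drift loss in (2) by

$$\mathcal L(f)=-\sum\log p_f^\pi(r,x,x').\tag{4}$$

**Theorem 5.1.** *Suppose Assumption 4.1 holds with $g=\sigma I$ and $\sigma>0$. Let $\Delta>0$ be arbitrary. There are $c_0,C_0,C$, depending only on $(s,L,G,\sigma,\Delta)$, with the following property. Algorithm 1 with $m=1$, loss (4) and $\beta=(3+(\Delta+1)/\sigma^2)B$ respects the dead time. It outputs an $\varepsilon$-optimal pair with probability at least $1-\alpha$, deploys at most $d+1$ policies, and uses*

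$$N=2K\le C\,B\,D^{1+2/s}.$$

The proof is in Appendix C. The dead time may even exceed the horizon.

### 5.2 Lower bounds

**Theorem 5.2.** *There are absolute constants $c,C>0$ with the following property. Let $s\ge1$, $d\ge C$ and $M$ be integers, let $\Delta\ge0$ and $0<\varepsilon\le c$, and put $D=d/\varepsilon^2$. Suppose $D\ge C(1+\Delta)$ and $\log M\ge C\log D$. Then there is a problem such that:*

- *$n=2$, $g=I$, $T=1$, the reward is known, and $|\mathcal F|=M$;*
- *for every $f^*\in\mathcal F$, Assumption 4.1 and Definition 4.2 hold with $L=\Lambda=1$, $G=\sqrt2$ and the given $s$ and $d$;*
- *any learner that uses at most $K$ rollouts and $N$ measurements, and is $\varepsilon$-optimal with probability at least $2/3$ for every $f^*\in\mathcal F$, satisfies*

$$N\ge c\,D^{1+1/s}\,\Gamma\,\log M\qquad\text{and}\qquad K\ge c\,D\,\Gamma^2\log M .$$

The proof is in Appendix D. In the hard problem, the best control is identified by a weak oscillation in the drift. This keeps the Eluder dimension small. However, the state crosses one wavelength in time about $D^{-1/s}$, so longer gaps between measurements average most of the oscillation away.

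For this problem and $\alpha=1/3$ we have $B=O(\log M)$. Theorem 5.2 therefore matches Theorem 4.4 up to constants, and Theorem 5.1 up to a constant depending on $\Delta$. We draw two further conclusions.

First, no finite order of smoothness recovers the rate $\varepsilon^{-2}$ from state measurements. The idealized drift reading is strictly more informative than any bounded number of them.

Second, the placement of measurements matters polynomially. Suppose $T=1$, the sensor has no dead time, and each rollout has a budget of order $m\le D^{1/s}$ measurements. Evenly spaced measurements amount to a dead time of order $1/m$, and need $\Omega(BD^{1+2/s}/m^2)$ rollouts in the worst case. Close pairs need only $O(BD^{1+1/s}/m)$.

## 6 Conclusion and Limitations

**Conclusion.** Discretization bias is avoidable in CTRL with general function approximation. The problem has a critical time scale $D^{-1/s}$. A sensor faster than this scale brings no further benefit in the worst case. A sensor that is slower by a factor $\Gamma$ costs a factor $\Gamma$ in measurements and $\Gamma^2$ in rollouts, with no loss in attainable accuracy.

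**Limitations.** The results are statistical. They assume an optimistic planning oracle and the ability to compute predictions under a candidate model. The lower bound is a worst case over classes, and particular classes may be easier. We do not optimize the dependence on $T$, which enters through $\Lambda$, or the constant in Theorem 5.1, which grows rapidly with $\Delta$. The case $\Delta>\Delta_0$ with a general diffusion coefficient remains open.

## A Proof of Proposition 4.3

We use the following notation here and in Appendices B and E. Fix $\pi$ and $f$, and let $h=f^{*\pi}-f^\pi$. Let $X$ and $\hat X$ solve the SDE with drifts $f^*$ and $f$, driven by the same Brownian motion. Put $e_t=X_t-\hat X_t$, and write $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. If either process starts at $x$, its $L^2$ distance from $x$ at a time $t\le1$ is at most $t+G\sqrt t\le2G\sqrt t$.

Start both processes at the same point, drawn from $q$. Lemma E.1, applied conditionally on this point, and Jensen's inequality give $\mathbb E|e_t|\le Te^{\lambda T}\|f-f^*\|_p$ for $t\le T$. The left side of (1) is at most

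$$L\int_0^T\mathbb E|e_t|\,dt+T\|b-b^*\|_p ,$$

which proves the first claim.

If $gg^\top\succeq\sigma^2I$, Girsanov's theorem bounds the KL divergence of the law of $X$ from that of $\hat X$ on $[0,T]$ by $T\|f-f^*\|_p^2/(2\sigma^2)$. Returns lie in $[0,T]$, so Pinsker's inequality gives

$$|R(\pi,q,f,b)-R(\pi,q,f^*,b)|\le T^{3/2}\|f-f^*\|_p/(2\sigma).$$

Replacing $b$ by $b^*$ costs at most $T\|b-b^*\|_p$. ∎

## B Proof of Theorem 4.4

### B.1 The vernier inequality

We treat two cases together. The second is used only in Appendix C.

- **Case (a).** $\delta\le\tau\le\Delta_0$, and $\Phi$ is the set of functions $\langle v,\cdot\rangle$ with $|v|=1$. Constants depend on $(s,L,G)$.
- **Case (b).** $g=\sigma I$, $\tau=\Delta>0$, $\delta\le\delta_0$, and $\Phi$ is the set of measurable functions bounded by 1. Constants, including $\delta_0$, may also depend on $(\sigma,\Delta)$.

We always take $\Delta_0,\delta_0\le1/(2\lambda(k+1))$. Define

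$$W_r(x)=\sup_{\phi\in\Phi}|P^*_r\phi(x)-P_r\phi(x)|,\qquad \mathcal E_{\pi,q}(f)=\mathbb E\,W_r(x(t))^2 .$$

In the expectation, $x(\cdot)$ is the true trajectory under $(\pi,q)$, and $t\sim\mathrm{Unif}[0,\bar T]$ and $r\sim\mathrm{Unif}\{\tau,\dots,\tau+k\delta\}$ are drawn independently. In case (a), $W_r(x)=|\mu^\pi_{f^*}(r,x)-\mu^\pi_f(r,x)|$. In case (b), $W_r(x)$ is the $L^1$ distance between the transition densities.

**Lemma B.1.** *If $\Delta_0=\Delta_0(s,L)$, respectively $\delta_0$, is small enough, there is a constant $C_V$ such that, for all $\pi$, $q$ and $f$,*

$$\|f-f^*\|^2_{p_{\pi,q}}\le C_V\big(\delta^{-2}\mathcal E_{\pi,q}(f)+\delta^s\big).$$

*Proof.* **Step 1: short-time estimates.** Fix $x$, start $X$ and $\hat X$ at $x$, and set

$$H(x)=\Big(\frac1{k\delta}\int_0^{k\delta}P^*_u|h|^2(x)\,du\Big)^{1/2}.$$

Let $r\le k\delta$. By Lemma E.1 and the Cauchy–Schwarz inequality,

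$$\|e_r\|_2\le2k\delta H(x).\tag{5}$$

We have $\mathbb Ee_r=\int_0^r\mathbb E[h(X_u)+f^\pi(X_u)-f^\pi(\hat X_u)]\,du$. Therefore

$$\Big|\mathbb Ee_r-\int_0^rP_u^*h(x)\,du\Big|\le Lk\delta\cdot2k\delta H(x).\tag{6}$$

For $\phi\in\Phi$ and $\psi=P_\tau\phi$, identity (3) with $r$ in place of $\delta$ gives

$$\big|\mathbb E[\psi(X_r)-\psi(\hat X_r)]\big|\le V_r(x):=W_{\tau+r}(x)+P^*_rW_\tau(x).\tag{7}$$

**Step 2: choice of the test function.** Let $v$ be a unit vector with $h(x)=|h(x)|v$. We find $\psi$ and a vector $z$ such that $\langle z,v\rangle\ge c_1$, $|z|\le C_1$, and

$$\big|\mathbb E[\psi(X_r)-\psi(\hat X_r)]-\langle z,\mathbb Ee_r\rangle\big|\le\kappa\|e_r\|_2\qquad\text{for all }r\le k\delta.\tag{8}$$

In case (a), take $\phi=\langle v,\cdot\rangle$. Then

$$\psi(y)=\langle v,y\rangle+\int_0^\tau\langle v,P_uf^\pi(y)\rangle\,du .$$

By Lemma E.1 with equal drifts, the integral is $L\tau e^{\lambda\tau}$-Lipschitz in $y$. So (8) holds with $z=v$, $c_1=C_1=1$ and $\kappa=2L\Delta_0$.

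In case (b), fix $\zeta>0$ and take $\psi,c_1,C_1$ from Lemma C.1. This $\psi$ is uniformly within $\zeta$ of some $P_\tau\phi$, so (7) holds with $2\zeta$ added to its right side. Put $z=\nabla\psi(x)$. Since $\nabla\psi$ is $C_1$-Lipschitz,

$$|\psi(X_r)-\psi(\hat X_r)-\langle z,e_r\rangle|\le C_1\big(|X_r-x|+|\hat X_r-x|\big)|e_r| .$$

So (8) holds with $\kappa=4C_1G\sqrt{k\delta_0}$. No constant depends on $\zeta$, and we let $\zeta\to0$ in the next display.

**Step 3: a pointwise bound.** Let $a_1,\dots,a_k$ be the weights of Lemma E.2, and let $\bar a=\sum_i|a_i|$. That lemma and (5)–(8) give

$$c_1|h(x)|\le\langle z,h(x)\rangle\le\frac{\bar a}{\delta}\sum_{i=1}^kV_{i\delta}(x)+2k\bar a(\kappa+C_1Lk\delta)H(x)+C\delta^{s/2}.$$

Choose $\Delta_0$, respectively $\delta_0$, so that the coefficient of $H(x)$ is at most $c_1/4$. In case (a) this choice depends only on $(s,L)$. Squaring and applying Jensen's inequality, we obtain for every $x$

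$$|h(x)|^2\le\frac C{\delta^2}\sum_{i=1}^k\big(W_{\tau+i\delta}^2+P^*_{i\delta}W_\tau^2\big)(x)+\frac14H(x)^2+C\delta^s.\tag{9}$$

**Step 4: integration along the trajectory.** Let $I(u)=\int_0^u\mathbb E|h(x(t))|^2dt$. Evaluate (9) at $x(t)$, take expectations, and integrate over $t\in[0,u]$, where $u+k\delta\le\bar T$. By the Markov property, each operator $P^*_r$ shifts $t$ to $t+r\le\bar T$. Hence

$$I(u)\le CT\big(\delta^{-2}\mathcal E_{\pi,q}(f)+\delta^s\big)+\tfrac14I(u+k\delta).$$

Iterate this $\lfloor1/(2k\delta)\rfloor$ times, starting at $u=T$. We have $I(\bar T)\le4\bar T\le6T$ and $4^{-\lfloor1/(2k\delta)\rfloor}\le C\delta^s$. Since $\|f-f^*\|_{p_{\pi,q}}^2=I(T)/T$, the lemma follows. ∎

### B.2 The schedule and its cost

Take $c_0\le\Delta_0$. Since $D\ge1$, we have $\delta\le\tau\le\Delta_0$, so case (a) applies and $m^*\ge1$.

Each lag lies in $[\tau,(k+1)\tau]$, and consecutive pairs start $\bar T/m\ge(k+2)\tau$ apart. All gaps are therefore at least $\tau\ge\Delta$. The last measurement occurs by time $\bar T+\Delta+(k+1)\delta\le T+\Delta+1$.

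Since $m\le1/\tau$ and $\delta\le\tau$, we have $\tau/(m\delta^2)\ge1$. For $C_0\ge1$ it follows that

$$\frac{C_0B}{\eta^2}\le K_0\le\frac{2C_0\tau B}{m\delta^2\eta^2},\qquad JK_0m\rho^2\le B.\tag{10}$$

Also $J/\eta^2\le162D$. Thus

$$N=2mJK_0\le CBD\tau/\delta^2\le C'BD^{1+1/s}\Gamma .$$

For $m=m^*\ge1/(2(k+2)\tau)$, we get $K\le CBD(\tau/\delta)^2\le C'BD\Gamma^2$.

### B.3 Confidence sets

Let $f^\circ\in\mathcal F_\rho$ and $b^\circ\in\mathcal R_\rho$ be within $\rho$ of $f^*$ and $b^*$. Write $p_i=p_{\pi_i,q_i}$ and $\mathcal E_i=\mathcal E_{\pi_i,q_i}$. We claim that, with probability at least $1-\alpha$, for all $j\le J+1$, $f\in\mathcal F_j$ and $b\in\mathcal R_j$,

$$f^\circ\in\mathcal F_j,\qquad b^\circ\in\mathcal R_j,\qquad\sum_{i<j}\|f-f^*\|_{p_i}^2\le\eta^2,\qquad\sum_{i<j}\|b-b^*\|_{p_i}^2\le\eta^2.\tag{11}$$

We use the fact that a uniformly chosen one of $t_1,\dots,t_m$ is uniform on $[0,\bar T]$.

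**Rewards.** Apply Lemma E.3 with $\nu=1$ and $Z=m$. By (10), the total squared error of $b^\circ$ is at most $B$. So $b^\circ\in\mathcal R_j$, and every $b\in\mathcal R_j$ satisfies

$$K_0m\,\frac T{\bar T}\sum_{i<j}\|b-b^*\|^2_{p_i}\le80mB .$$

By (10), this gives the reward part of (11) once $C_0\ge120$.

**Drifts.** Condition on the past, including $\xi$, $r$ and the first state $x$ of a pair. In any unit direction, $x'-\mu^\pi_{f^*}(r,x)$ is the sum of two terms. One is a continuous martingale with quadratic variation at most $G^2r$. The other is centered and lies in an interval of length $2r$. By the Cauchy–Schwarz inequality, the sum is sub-Gaussian with variance proxy

$$2G^2r+2r^2\le\nu:=4G^2(k+1)\tau .$$

Since $W_r\le2r$, the squared prediction errors of any $f$ in one rollout total at most $4m(k+1)^2\tau^2\le\nu$. For $f^\circ$, Lemma E.1 gives $W_r\le2r\rho$, so by (10) its total squared error is at most $\nu B$.

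Apply Lemma E.3 with $Z=\nu$, noting that $\beta=10\nu B$. It shows that $f^\circ\in\mathcal F_j$, and that $K_0m\sum_{i<j}\mathcal E_i(f)\le80\nu B$ for all $f\in\mathcal F_j$. By Lemma B.1,

$$\sum_{i<j}\|f-f^*\|^2_{p_i}\le C_V\Big(\frac{80\nu B}{K_0m\delta^2}+J\delta^s\Big)\le C_V\Big(\frac{320G^2(k+1)}{C_0}+162c_0^s\Big)\eta^2 .$$

This is at most $\eta^2$ for large $C_0$ and small $c_0$. The total failure probability is at most $3(|\mathcal F_\rho|+|\mathcal R_\rho|)e^{-B}\le\alpha$.

### B.4 Optimism

Assume (11). Consider the subsequence of batches with $\|f_j-f^*\|_{p_j}>\eta$. By (11), it satisfies the definition of the Eluder dimension with $\epsilon'=\eta^2$. The same is true of the batches with $\|b_j-b^*\|_{p_j}>\eta$. Together there are at most $d$ such batches, so some $j\le J$ has both errors at most $\eta$.

Since $\rho\le\eta$, (1) gives $\sup_{\pi,q}R(\pi,q,f^\circ,b^\circ)\ge R^*-2\Lambda\eta$. For the batch just found, (1) and the optimistic choice give

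$$R(\pi_j,q_j,f^*,b^*)\ge R(\pi_j,q_j,f_j,b_j)-2\Lambda\eta\ge R^*-5\Lambda\eta .$$

By (1) and (11) at index $J+1$, the model $(\hat f,\hat b)$ evaluates each deployed pair to within $2\Lambda\eta$. The final selection therefore loses at most another $4\Lambda\eta$. The total loss is at most $9\Lambda\eta=\varepsilon$. ∎

## C Proof of Theorem 5.1

**Lemma C.1.** *Let $P_t$ be the semigroup of $dX=F(X)dt+\sigma\,dw$ on $\mathbb R^n$, where $|F|\le1$ and $F$ is $L$-Lipschitz. Let $\tau>0$. There are $c_1,C_1>0$, depending only on $(\tau,L,\sigma)$, with the following property. For every $x$, every unit vector $v$ and every $\zeta>0$, there are functions $\phi$ and $\psi$ such that*

$$|\phi|\le1,\qquad|\psi-P_\tau\phi|\le\zeta,\qquad\langle\nabla\psi(x),v\rangle\ge c_1,\qquad|\nabla\psi|\le C_1,\qquad\|\nabla^2\psi\|_{\rm op}\le C_1 .$$

*Proof.* Mollification approximates $F$ uniformly and preserves both bounds on it. By Girsanov's theorem and Pinsker's inequality, a fine enough mollification changes $P_\tau\phi$ by at most $\zeta$ for all $|\phi|\le1$. We may therefore assume that $F$ is smooth with bounded derivatives of all orders, and take $\psi=P_\tau\phi$.

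After translating and dividing the state by $\sigma$, we may assume that $x=0$, the noise is standard, and $|F|\le1/\sigma$. Let $t_0=\min(\tau,1/(3L))$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Constants below depend only on $(\tau,L,\sigma)$.

**Step 1: the derivative of the transition law.** Let $Y_t$ be the Jacobian of the flow, so that $\|Y_t-I\|_{\rm op}\le e^{Lt}-1$. For smooth $\phi$ whose derivatives grow at most polynomially, the Bismut formula (Elworthy and Li, 1994) states that

$$\langle\nabla P_t\phi(0),v\rangle=\mathbb E[\phi(X_t)S_t],\qquad S_t=\frac1t\int_0^t\langle Y_uv,dw_u\rangle .\tag{12}$$

For $t\in[t_0,\tau]$ we have $\|S_t\|_8\le C$. By Girsanov's theorem, the law of $X$ on $[0,\tau]$ has a density relative to Wiener measure with $L^7$ norm at most $C$. Two applications of Hölder's inequality give

$$|\mathbb E[\phi(X_t)S_t]|\le C\|\phi(X_t)\|_{8/7}\le C'\|\phi(\sqrt t\,\cdot)\|_{L^{4/3}(\gamma)} .$$

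By duality, there is a function $U_t$ such that

$$\langle\nabla P_t\phi(0),v\rangle=\int\phi(\sqrt t\,z)\,U_t(z)\,\gamma(dz),\qquad\|U_t\|_{L^4(\gamma)}\le C .\tag{13}$$

**Step 2: Hermite coordinates.** Let $H_{\mathbf i}$ be the orthonormal Hermite polynomials, indexed by multi-indices $\mathbf i$. Put $u_{\mathbf i}(t)=\int U_tH_{\mathbf i}\,d\gamma$. Then $u_{\mathbf 0}=0$. At time $t_0$, the coefficients of degree one form the vector $\mathbb E[Y_{t_0}v]/\sqrt{t_0}$, whose norm is at least $2-e^{1/3}\ge1/2$.

The function $\chi(t,y)=H_{\mathbf i}(y/\sqrt t)$ satisfies $\partial_t\chi+\frac12\operatorname{tr}\nabla^2\chi=-|\mathbf i|\chi/(2t)$. Apply Itô's formula to $\chi(t,X_t)$, take expectations, and differentiate in the starting point along $v$. By (13),

$$u_{\mathbf i}'=-\frac{|\mathbf i|}{2t}u_{\mathbf i}+\frac1{\sqrt t}\int U_t(z)\,\langle F(\sqrt t\,z),\nabla H_{\mathbf i}(z)\rangle\,\gamma(dz).$$

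For $\mathbf i\ne\mathbf 0$, put $y_{\mathbf i}=u_{\mathbf i}/\sqrt{|\mathbf i|}$. Let $A$ be multiplication by $|\mathbf i|$ on $\ell^2$, and set

$$m_0=\|y\|^2,\qquad m_1=\langle Ay,y\rangle=\|U_t\|^2_{L^2(\gamma)}\le C .$$

The vector fields $\nabla H_{\mathbf i}/\sqrt{|\mathbf i|}$ are orthonormal in $L^2(\gamma;\mathbb R^n)$. Bessel's inequality therefore gives

$$y'=-\frac1{2t}Ay+E,\qquad\|E\|^2\le\frac{m_1}{\sigma^2t}.$$

**Step 3: log-convexity.** In each coordinate,

$$(|\mathbf i|y_{\mathbf i}^2)'\le-\frac{|\mathbf i|^2y_{\mathbf i}^2}{2t}+2tE_{\mathbf i}^2 .$$

Integrating and summing shows that $\int_{t_0}^\tau\|Ay\|^2dt<\infty$. Hence $m_0$ and $m_1$ are absolutely continuous, with

$$m_0'=-m_1/t+2\langle y,E\rangle,\qquad m_1'=-\|Ay\|^2/t+2\langle Ay,E\rangle .$$

We know that $m_0(t_0)\ge1/4$. As long as $m_0>0$, the ratio $\Theta=m_1/m_0$ satisfies

$$m_0\Theta'=-\frac1t\|Ay-\Theta y\|^2+2\langle Ay-\Theta y,E\rangle\le t\|E\|^2\le\frac{m_1}{\sigma^2}.$$

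So $\Theta\le\Theta(t_0)e^{\tau/\sigma^2}\le C$. In turn,

$$m_0'\ge-\Big(\frac\Theta t+\frac{2\sqrt\Theta}{\sigma\sqrt t}\Big)m_0\ge-Cm_0 .$$

Thus $m_0$ does not vanish on $[t_0,\tau]$, and $\|U_\tau\|_{L^2(\gamma)}^2\ge m_0(\tau)\ge c$.

Hölder's inequality gives $\|U_\tau\|_2^2\le\|U_\tau\|_1^{2/3}\|U_\tau\|_4^{4/3}$, so $\|U_\tau\|_{L^1(\gamma)}\ge2c_1$ for a constant $c_1>0$. By (13), some smooth compactly supported $\phi$ with $|\phi|\le1$ has $\langle\nabla P_\tau\phi(0),v\rangle\ge c_1$.

**Step 4: derivative bounds.** Let $\psi_t=P_t\phi$. Formula (12), applied at any starting point, gives $|\nabla\psi_t|\le e^{Lt}/\sqrt t$.

The heat semigroup $Q_r$ satisfies $\|\nabla^2Q_r\chi\|_{\rm op}\le\mathrm{Lip}(\chi)/\sqrt r$. For $t\in(\tau/2,\tau]$, Duhamel's formula reads

$$\psi_t=Q_{t-\tau/2}\psi_{\tau/2}+\int_{\tau/2}^tQ_{t-u}\langle F,\nabla\psi_u\rangle\,du .$$

The function $\omega(t)=\sup\|\nabla^2\psi_t\|_{\rm op}$ is bounded, because $F$ and $\phi$ have bounded derivatives of all orders. It satisfies

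$$\omega(t)\le\frac C{\sqrt{t-\tau/2}}+C\int_{\tau/2}^t\frac{1+\omega(u)}{\sqrt{t-u}}\,du .$$

Substituting this inequality into itself gives $\omega(t)\le C(t-\tau/2)^{-1/2}+C\int_{\tau/2}^t\omega$. Grönwall's inequality yields $\omega(\tau)\le C_1$. ∎

**Proof of Theorem 5.1.** Take $c_0\le\min(\Delta,\delta_0)$, so that $\tau=\Delta$ and case (b) of Lemma B.1 applies. The single pair in each rollout has a lag in $[\Delta,\Delta+1/2]$, so the schedule is admissible. Since $\tau/\delta^2\ge1$, (10) still holds, and it gives the stated bound on $N$.

The reward part of (11) and Section B.4 are unchanged. It remains to prove the drift part of (11). All transition laws are equivalent to Lebesgue measure, by Girsanov's theorem.

Any two densities satisfy $\int\sqrt{pp'}\le1-\|p-p'\|_1^2/8$. For a rollout in batch $i$, the conditional expectation of $\sqrt{p_f/p_{f^*}}$ given earlier rollouts is therefore at most $e^{-\mathcal E_i(f)/8}$. By Ville's inequality, each $f\in\mathcal F_\rho$ satisfies the following with probability at least $1-e^{-B}$, after every batch $j-1$:

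$$\mathcal L(f)-\mathcal L(f^*)\ge\frac{K_0}4\sum_{i<j}\mathcal E_i(f)-2B .$$

By Girsanov's theorem and Jensen's inequality, the conditional expectation of $p_{f^*}/p_{f^\circ}$ is at most $\exp(\rho^2(\Delta+1)/\sigma^2)$. By Ville's inequality and (10), with probability at least $1-e^{-B}$ we have at all times

$$\mathcal L(f^\circ)-\mathcal L(f^*)\le B+B(\Delta+1)/\sigma^2=\beta-2B .$$

On these events $f^\circ\in\mathcal F_j$, and every $f\in\mathcal F_j$ has $K_0\sum_{i<j}\mathcal E_i(f)\le8\beta$. Lemma B.1 gives

$$\sum_{i<j}\|f-f^*\|_{p_i}^2\le C_V\Big(\frac{8\beta}{C_0\Delta B}+162c_0^s\Big)\eta^2\le\eta^2$$

for large $C_0$ and small $c_0$. The total failure probability is at most $(|\mathcal F_\rho|+1+3|\mathcal R_\rho|)e^{-B}\le\alpha$. ∎

## D Proof of Theorem 5.2

All constants in this appendix are absolute.

### D.1 The hard problem

Set

$$\varepsilon_0=13\varepsilon,\qquad a=\frac{3\varepsilon_0}{\sqrt d}=\frac{39}{\sqrt D},\qquad\theta=a^{2/s}.$$

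For suitable $c$ and $C$, the hypotheses give $\varepsilon_0\le1/2$ and $a^2(\Delta+2)\le1/2$. In particular, $a\le1/2$ and $\theta\le1$.

Choose distinct frequencies $\omega_1,\dots,\omega_M\in[\frac12\theta^{-1/2},\theta^{-1/2}]$. The state is $(x,y)\in\mathbb R^2$, the control set is $\{1,\dots,M\}$, and $\Pi$ consists of the constant policies. The drifts are

$$f_i\big((x,y),u\big)=\big(\varepsilon_0\mathbf 1\{u=i\}+a\cos(\omega_iy),\ 0\big),\qquad i=1,\dots,M .$$

The reward is $\Psi(x)$, where $\Psi$ is the standard normal distribution function. The only initial distribution is $\mathcal N(0,1)\otimes\mathcal N(0,S^2)$, with $S$ chosen below.

Since $a\omega_i^j\le1$ for $j\le s$, Assumption 4.1 holds with $L=1$ and $G=\sqrt2$. Proposition 4.3 gives $\Lambda=1$.

**Eluder dimension.** Under every policy, $y(t)\sim\mathcal N(0,S^2+t)$. As $S\to\infty$, $\mathbb E\cos(\omega y(t))\to0$ uniformly in $t$, for each $\omega\ne0$. Hence the variance of $\cos(\omega_jy)-\cos(\omega_iy)$ tends to 1 for $i\ne j$. We may therefore fix $S$ so that

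$$a^2/2\le\|f_j-f_i\|_p^2\le(\varepsilon_0+2a)^2\qquad\text{for all }i\ne j\text{ and }p\in\mathcal P .$$

In an Eluder sequence of length $\ell$ at any positive threshold, the last function comes from a drift other than $f^*$. So $(\ell-1)a^2/2\le(\varepsilon_0+2a)^2$. For $d\ge31$ this gives

$$\ell\le17+4\varepsilon_0^2/a^2=17+4d/9\le d .$$

The reward class is a singleton and has dimension zero.

**Value gap.** Given the path of $y$, the coordinate $x(t)$ is Gaussian with variance $1+t$ and some mean $\mu\in[-1,1]$. Its expected reward is $\Psi(\mu/\sqrt{2+t})$. For $t\le1$, the derivative of this expression in $\mu$ is at least $1/6$ on $[-1,1]$.

Under $f_i$, control $i$ raises $\mu$ by $\varepsilon_0t$ relative to every other control. Its advantage is at least $\varepsilon_0/12>\varepsilon$, so it is the only $\varepsilon$-optimal policy.

### D.2 The information in one measurement

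**Lemma D.1.** *Let $y(\cdot)$ be a Brownian motion started at a fixed point. Let $\omega\in\{\omega_1,\dots,\omega_M\}$, $0<r\le\Delta+2$ and $\nu\ge r$. Put $A=a\int_0^r\cos(\omega y(u))\,du$, and let $\zeta\sim\mathcal N(0,\nu)$ be independent of $y$. Then*

$$\mathrm{KL}\big(\mathrm{Law}(\zeta+A,y(r))\,\big\|\,\mathrm{Law}(\zeta,y(r))\big)\le Ca^2\min(r,\theta)^2/\nu .$$

*Proof.* Condition on $y(r)$, and let $A'$ be a conditionally independent copy of $A$. The conditional $\chi^2$ divergence, which bounds the conditional KL divergence, equals $\mathbb E[e^{AA'/\nu}\mid y(r)]-1$.

We have $|AA'|/\nu\le a^2r\le1$, and $e^z-1\le z+z^2$ for $|z|\le1$. By Jensen's inequality, the divergence in the lemma is at most

$$\frac{\mathbb E\big(\mathbb E[A\mid y(r)]\big)^2}{\nu}+\frac{\mathbb EA^4}{\nu^2}.\tag{14}$$

Given $y(r)$, the variable $y(u)$ is Gaussian with variance $u(r-u)/r\ge\frac12\min(u,r-u)$. Hence

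$$|\mathbb E[A\mid y(r)]|\le a\int_0^re^{-\omega^2\min(u,r-u)/4}\,du\le a\min(r,8/\omega^2)\le32a\min(r,\theta).$$

Next, Itô's formula for $\cos(\omega y)$ gives

$$|A|\le\frac{2a}\omega\Big(|y(r)-y(0)|+\Big|\int_0^r\sin(\omega y)\,dy\Big|\Big).$$

By the Burkholder–Davis–Gundy inequality, $\mathbb EA^4\le Ca^4r^2\theta^2$. Since also $|A|\le ar$, we have $\mathbb EA^4\le Ca^4r^2\min(r,\theta)^2$. Substitute both bounds into (14), and use $a^2r^2/\nu\le1$. ∎

Fix a learner. Let $\mathbb P_i$ be the law of its transcript under $f_i$. Let $\mathbb Q_i$ be the law under the auxiliary drift $(a\cos(\omega_iy),0)$, and $\mathbb Q_0$ the law under zero drift.

We bound $\mathrm{KL}(\mathbb Q_i\|\mathbb Q_0)$ by the chain rule. The learner's choices and the reward readings have the same conditional laws under both measures, so they contribute nothing. Put $\Gamma_*=1+\min(\Delta,1)/\theta\le2/\theta$.

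- Suppose the first measurement of a rollout is at time $t$. If $t=0$, it contributes nothing. Otherwise, condition on $y(0)$ and apply Lemma D.1 with $r=t$ and $\nu=1+t$. By convexity, the contribution is at most $Ca^2\theta^2$.

- For a later measurement, after a gap $r\ge\Delta$, use the Markov property and Lemma D.1 with $\nu=r$. Since $\min(r,\theta)\le2r\theta/(r+\theta)$, the contribution is at most $Ca^2\theta^2r/(r+\theta)^2$.

Every measurement therefore contributes at most $Ca^2\theta/\Gamma_*$. The gaps in one rollout sum to at most $\Delta+2$, so every rollout contributes at most

$$Ca^2\theta^2\Big(1+\frac{\Delta+2}{(\Delta+\theta)^2}\Big)\le\frac{C'a^2}{\Gamma_*^2}.$$

Up to absolute constants, $a^2\asymp1/D$, $\theta\asymp D^{-1/s}$ and $\Gamma_*\asymp\Gamma$. We conclude that

$$\mathrm{KL}(\mathbb Q_i\|\mathbb Q_0)\le C\min\Big(\frac N{D^{1+1/s}\Gamma},\ \frac K{D\Gamma^2}\Big).\tag{15}$$

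### D.3 Reduction to identification

We may assume $M\ge D^{12}$. Both claimed lower bounds are then at most $4cD^3\log M\le16c\sqrt M$. For small $c$, they hold trivially if $\min(K,N)+1>\sqrt M$. Assume from now on that $\min(K,N)+1\le\sqrt M$.

Let $E_i$ be the event that control $i$ is output, or is used in a rollout with at least one measurement. The laws $\mathbb P_i$ and $\mathbb Q_i$ agree until such a rollout occurs. Hence $\mathbb Q_i(E_i)=\mathbb P_i(E_i)\ge2/3$.

Any transcript belongs to at most $\min(K,N)+1$ of the events $E_i$. Hence $\frac1M\sum_i\mathbb Q_0(E_i)\le M^{-1/2}$.

The binary KL divergence is jointly convex and satisfies $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. By data processing,

$$\frac1M\sum_i\mathrm{KL}(\mathbb Q_i\|\mathbb Q_0)\ge\frac13\log M-\log2\ge\frac14\log M .$$

Comparing with (15) proves both bounds. ∎

## E Technical Lemmas

**Lemma E.1** (Coupling). *If $X$ and $\hat X$ start at fixed points $x$ and $\hat x$, then*

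$$\|e_t\|_2\le e^{\lambda t}\Big(|x-\hat x|+\int_0^t\|h(X_u)\|_2\,du\Big).$$

*The same bound holds with any member of $\mathcal F$ in place of $f^*$.*

*Proof.* Let $\varphi(t)=\mathbb E|e_t|^2$. Itô's formula and the Lipschitz bounds give

$$\varphi'\le(2L+L^2)\varphi+2\sqrt\varphi\,\|h(X_t)\|_2 .$$

For $\zeta>0$ it follows that $(\sqrt{\varphi+\zeta})'\le\lambda\sqrt{\varphi+\zeta}+\|h(X_t)\|_2$. Apply Grönwall's inequality and let $\zeta\to0$. ∎

**Lemma E.2** (Richardson extrapolation). *There are weights $a_1,\dots,a_k$, depending only on $k$, and a constant $C=C(s,L,G)$ such that, whenever $k\delta\le1$,*

$$\Big|h(x)-\frac1\delta\sum_{i=1}^ka_i\int_0^{i\delta}P^*_uh(x)\,du\Big|\le C\delta^{s/2}\qquad\text{for all }x .$$

*Proof.* Call a function *$\ell$-smooth* if it is bounded and its derivatives of orders $0,\dots,\ell-1$ are Lipschitz, with constants depending only on $(s,L,G)$. The true generator is

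$$\mathcal A\phi=\nabla\phi[f^{*\pi}]+\tfrac12\sum_l\nabla^2\phi[g_l,g_l],$$

where $g_l$ are the columns of $g^\pi$. For $3\le\ell\le s$, it maps $\ell$-smooth functions to $(\ell-2)$-smooth functions. This follows from the Leibniz rule and the Cauchy–Schwarz inequality in $l$, so the constants do not involve $n$. Thus $\phi=\mathcal A^{k-1}h$ is $\ell$-smooth with $\ell=s-2k+2\in\{1,2\}$.

We claim that $|P_u^*\phi-\phi|\le Cu^{\ell/2}$ for $u\le1$. For $\ell=1$, use $\|X_u-x\|_2\le2G\sqrt u$. For $\ell=2$, expand $\phi$ to first order at $x$, and use also $|\mathbb EX_u-x|\le u$.

Applying Dynkin's formula $k-1$ times now gives

$$\Big|P^*_uh-\sum_{j=0}^{k-1}\frac{u^j}{j!}\mathcal A^jh\Big|\le Cu^{k-1+\ell/2}=Cu^{s/2}.$$

Let the weights solve the Vandermonde system $\sum_ia_i\,i^{j+1}=\mathbf 1\{j=0\}$ for $j=0,\dots,k-1$. Integrate the expansion over $[0,i\delta]$ and sum with these weights. ∎

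**Lemma E.3** (Least squares). *Suppose vectors $y_l=\mu_l^*+\xi_l$ are observed sequentially and are grouped into rollouts. Assume that:*

- *$\mu^*_l$ and the predictions $\mu_{\vartheta,l}$, for $\vartheta$ in a finite set $\mathcal V$, are predictable;*
- *$\xi_l$ is conditionally centered and sub-Gaussian with variance proxy $\nu$ in every direction;*
- *for each $\vartheta$, the sum $Z_{\vartheta,i}$ of $|\mu_{\vartheta,l}-\mu_l^*|^2$ over rollout $i$ is at most $Z$;*
- *some fixed $\vartheta^\circ\in\mathcal V$ has $\sum_iZ_{\vartheta^\circ,i}\le\nu B$.*

*Then, with probability at least $1-3|\mathcal V|e^{-B}$, the following holds after every rollout. The squared loss of $\vartheta^\circ$ is within $10\nu B$ of the minimum over $\mathcal V$. Every $\vartheta$ with this property satisfies*

$$\sum_i\mathbb E[Z_{\vartheta,i}\mid\text{earlier rollouts}]\le(78\nu+2Z)B .$$

*Proof.* Let $S_\vartheta=\sum_iZ_{\vartheta,i}$ and $M_\vartheta=\sum_l\langle\xi_l,\mu^*_l-\mu_{\vartheta,l}\rangle$. The loss of $\vartheta$ minus $\sum_l|\xi_l|^2$ equals $\ell_\vartheta=S_\vartheta+2M_\vartheta$.

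Both processes $\exp(\pm M_\vartheta/(2\nu)-S_\vartheta/(8\nu))$ are supermartingales. By Ville's inequality, except with probability $2e^{-B}$, we have at all times

$$\tfrac12S_\vartheta-4\nu B\le\ell_\vartheta\le\tfrac32S_\vartheta+4\nu B .$$

If this holds for all $\vartheta$, then $\ell_{\vartheta^\circ}\le5.5\nu B$ and $\min_\vartheta\ell_\vartheta\ge-4\nu B$. This proves the first claim. Any $\vartheta$ within $10\nu B$ of the minimum has $\ell_\vartheta\le15.5\nu B$, and hence $S_\vartheta\le39\nu B$.

Let $\bar S_\vartheta$ be the sum of conditional expectations in the statement. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp(\bar S_\vartheta/(2Z)-S_\vartheta/Z)$ is a supermartingale indexed by rollouts. Except with probability $e^{-B}$, we therefore have $\bar S_\vartheta\le2S_\vartheta+2ZB$ after every rollout. A union bound over $\mathcal V$ completes the proof. ∎
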